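# Learning the Projection Subspace in Linear Bandits Without Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear bandit with projection reward, only the part of the return due to a target subspace counts, and this part is never observed. Earlier strategies are either given the subspace or allowed to query it. We show that it can be learned from the returns alone when the corruption varies between individuals, even if each individual is seen once. On a compact decision set, sublinear regret is possible exactly when no nonzero quadratic form vanishes on the set. For every convex body with the origin in its interior, we determine the minimax regret up to a factor independent of the horizon $n$. Not knowing the subspace multiplies the regret by at most $O(n^{1/10})$. This is tight: there is a body with regret $\Theta(\sqrt n)$ when the subspace is known and $\Theta(n^{3/5})$ when it is not. We identify all pairs of polynomial rates that can occur. On strongly convex bodies in $\mathbb R^d$, our strategy has regret $O(d\sqrt n)$, which is optimal on the unit ball.

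## I. Introduction

In a linear stochastic bandit, a decision maker repeatedly selects an arm in $\mathbb R^d$ and sees a noisy linear function of it. This observation is usually also the reward. Kang and Tay [1] considered applications where it is not. A click on a recommended movie, for example, reflects both the quality of the movie and the biases of the user. They count only the part of the return due to a target subspace $\mathbb U$, called the *projection reward*, and treat the remainder as corruption.

With $\mathbb U$ given, their strategy has regret $O(n^{2/3}\sqrt{\log n})$ on compact decision sets and $O(d\sqrt n)$ under a smoothness assumption. In practice one seldom knows which directions carry bias. They therefore closed by asking for methods that learn $\mathbb U$ together with the best arm, possibly from side information.

Any answer needs a link between $\mathbb U$ and the data. If all users have the same parameter, the returns say nothing about $\mathbb U$. We adopt a link suggested by the application: *users agree about quality and differ in their biases*. The variance of the return then contains a quadratic form whose low eigenspace is $\mathbb U$. We determine when this signal suffices and how much it costs to use.

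### A. Related Work

Three lines of work bear on our problem.

*Known subspace.* The model of [1] is a linear partial monitoring game. Kirschner, Lattimore and Krause [2], [3] classified the finite games. They also proved $\tilde O(n^{2/3})$ regret under global observability and $\tilde O(\sqrt n)$ regret under positive curvature. Gaucher, Carpentier and Giraud [4] determined the geometric factor in the $n^{2/3}$ rate for one binary sensitive attribute. These results require the reward to be a known linear function of the parameter. Foster et al. [5] bound the complexity of general problems with hidden rewards, with a polynomial gap between their upper and lower bounds in general.

*Unknown subspace with additional data.* The closest work is by Parulekar et al. [6]. Their learner may query vectors that span the $s$-dimensional protected subspace, and has regret $\tilde O(sd\sqrt n)$ on the unit ball. Lazzaretto, Peters and Pfister [7] learn an invariant subspace from offline data in order to maximize the observed return. We have neither queries nor offline data.

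*Random parameters.* Returns generated by an i.i.d. parameter appear in [8, Ch. 29] and [9]. Weltz et al. [10] design experiments to estimate a variance that is quadratic in the arm. In those works the covariance sets the noise level. Here it determines which arm is best.

Our strategy uses several existing devices: gap-weighted designs [4], [11], barycentric spanners [12], the median trick [13], and confidence levels that depend on the distance to the last phase [14], [15]. Section III-C combines noisy matrix-vector products, used for bandits in [16], with the series for the matrix sign function used in [17].

### B. Our Contributions

1. On every compact decision set, the minimax regret with unknown subspace is either $O(n^{2/3})$ or linear. An algebraic condition decides which (Theorem 1).
2. On every convex body around the origin, we find the minimax regret up to constants (Theorem 2). One formula covers known and unknown subspaces. It involves linear forms in the first case and quadratic forms in the second.
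3. The ratio of the two regrets is $O(n^{1/10})$. We determine exactly which pairs of exponents occur (Theorem 3).
4. The $O(d\sqrt n)$ rate of [1] is achievable without knowing $\mathbb U$. Among strictly convex bodies, the smoothness assumption behind that rate is also necessary for $O(\sqrt n)$ regret (Theorem 4).

Section II sets up the model, and Section III gives the strategy and the theorems. Section IV constructs the extremal bodies and compares the strategy with fixed exploration. Section V lists what remains open.

*Notations:* We write $\mathbb B$ for the Euclidean unit ball, $e_i$ for the standard basis, $P_{\mathbb V}$ for the orthogonal projector onto $\mathbb V$, and $P^\perp=I-P$. Norms are Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. A *form* $q$ is a homogeneous polynomial, and $\|q\|=\max_{\mathbb B}|q|$. Unless stated otherwise, constants $c,C>0$ depend only on the decision set and on $\lambda,M$ below. We write $f\asymp f'$ if $cf\le f'\le Cf$.

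## II. System Model

Let $d\ge3$, and let $\mathbb D\subseteq\mathbb B$ be a compact set with at least two arms. The horizon $n$ is known. At time $t$ the decision maker chooses $X_t\in\mathbb D$ for a new individual and observes only
$$r_t=\langle X_t,\theta_t\rangle+\eta_t .$$

**Assumption 1.** The $\theta_t$ are i.i.d. with unknown mean $\theta\in\mathbb B$ and unknown covariance $\Sigma$. The $\eta_t$ are i.i.d., independent of the $\theta_t$, with mean $0$ and variance $1$. For a known $M\ge3$, we have $\mathbb E\eta_t^4\le M$ and $\mathbb E\langle x,\theta_t-\theta\rangle^4\le M$ for all $x\in\mathbb B$.

**Assumption 2.** For a known $\lambda\in(0,1/3]$, the eigenvalues of $\Sigma$ lie in $[0,\lambda]\cup[2\lambda,1]$. The target subspace $\mathbb U$ is the sum of the eigenspaces with eigenvalue at most $\lambda$.

Assumption 2 includes *exact agreement*, where $\mathbb U=\ker\Sigma$. The dimension of $\mathbb U$ is unknown. We call an instance *Gaussian* if $\theta_t$ and $\eta_t$ are Gaussian.

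Put $\alpha=P_{\mathbb U}\theta$, so that arm $x$ has projection reward $\langle x,\alpha\rangle$. For a vector $a$, let $x_a$ maximize $\langle\cdot,a\rangle$ over $\mathbb D$, and define the gap $\Delta_a(x)=\langle x_a-x,a\rangle$. The cumulative projection regret is $\mathbb E\sum_{t\le n}\Delta_\alpha(X_t)$.

Let $R_n^{\rm unk}$ be the minimax regret over all instances satisfying Assumptions 1 and 2. Let $R_n^{\rm kn}\le R_n^{\rm unk}$ be the same quantity when the strategy is told $\mathbb U$.

We call $\mathbb D$ *nondegenerate* if no nonzero quadratic form vanishes on it. In this paper, a *convex body* is a convex $\mathbb D$ that contains $\rho\mathbb B$ for some $\rho>0$. Convex bodies are nondegenerate.

For $a\in\mathbb B$ and $\epsilon>0$, define
$$g_{a,\epsilon}(x)=\epsilon+\Delta_a(x),\qquad w(a,\epsilon)=\operatorname{diam}\{x\in\operatorname{conv}\mathbb D:\Delta_a(x)\le\epsilon\}.$$
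We call the last set the *cap*. For $k\in\{1,2\}$, let
$$[q]=\max_{x\in\mathbb D}\frac{|q(x)|}{\sqrt{g_{a,\epsilon}(x)}},\qquad \kappa_k(a,\epsilon)=\sup_{q}\frac{\|q\|^2}{[q]^2},$$
where $q$ ranges over the nonzero forms of degree $k$. Thus $\kappa_k$ is the regret paid per unit of information about a form of degree $k$. Finally, put
$$\Gamma_k(\epsilon)=\sup_{a\in\mathbb B}\frac{\kappa_k(a,\epsilon)\,w(a,\epsilon)^2}{\epsilon^2},\qquad \Psi_k(n)=\inf_{0<\epsilon\le1}\{n\epsilon+\Gamma_k(\epsilon)\}.$$
These two functions depend only on $\mathbb D$. We omit the arguments $(a,\epsilon)$ when they are clear.

**Lemma 1.** Let $\mathbb D$ be nondegenerate and $0<\epsilon\le1$.

(a) We have $\epsilon\operatorname{diam}(\mathbb D)/2\le w\le2$, and $\|x-x_a\|\le w\,g(x)/\epsilon$ for all $x\in\mathbb D$.

(b) We have $\epsilon\le\kappa_1\le\kappa_2\le C(\epsilon+\|a\|)$.

(c) The function $\epsilon\Gamma_k(\epsilon)$ is nonincreasing and $\epsilon^2\Gamma_k(\epsilon)$ is nondecreasing. Hence $c/\epsilon\le\Gamma_k(\epsilon)\le C/\epsilon^2$ and $c\sqrt n\le\Psi_k(n)\le Cn^{2/3}$.

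(d) We have $\Psi_k(n)\asymp\sup_{\epsilon\le1}\min\{n\epsilon,\Gamma_k(\epsilon)\}$. For $p\in[2,3]$, $\Psi_k(n)\asymp n^{1-1/p}$ if and only if $\Gamma_k(\epsilon)\asymp\epsilon^{1-p}$.

*Proof.* (a) The cap contains the set $(1-\epsilon/2)x_a+(\epsilon/2)\mathbb D$ and the point $x_a+\epsilon(x-x_a)/g(x)$.

(b) The first inequality follows from $g\ge\epsilon$, and the second from squaring a linear form of norm one. For the third, $g\le\epsilon+2\|a\|$, and nondegeneracy gives $\max_{\mathbb D}|q|\ge c\|q\|$.

(c) Both $w$ and $\kappa_k$ are nondecreasing in $\epsilon$. For $0<s\le1$,
$$w(sa,s\epsilon)=w(a,\epsilon),\qquad \kappa_k(sa,s\epsilon)=s\,\kappa_k(a,\epsilon), \tag{1}$$
so $\Gamma_k(s\epsilon)\ge\Gamma_k(\epsilon)/s$. Also $0<\Gamma_k(1)<\infty$ by (a) and (b).

(d) By (c), $\Gamma_k$ is continuous and decreasing, so each minimum is at most $\Psi_k(n)$. For $n\ge\Gamma_k(1)$, some $\epsilon$ satisfies $n\epsilon=\Gamma_k(\epsilon)$, which gives the reverse bound. Smaller $n$ affect only the constants. In the last claim, "if" follows by optimizing $\epsilon$. For "only if", take $n=\lceil\Gamma_k(\epsilon)/\epsilon\rceil$, for which $\Psi_k(n)\asymp n\epsilon\asymp\Gamma_k(\epsilon)$. ∎

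## III. Strategies and Regret Analysis

### A. Blind Projection Strategy

Our strategy, BLind projEctioN Design (BLEND), refines a guess of $\alpha$ in phases. It uses the current guess to decide which arms are cheap to explore. Set
$$\xi(a,\epsilon)=\frac{\epsilon}{54\,w(a,\epsilon)}.$$
An *estimation routine with budget $G$* receives $a\in\mathbb B$ and $\epsilon\in(0,1]$. It plays arms with $\sum_t g_{a,\epsilon}(X_t)\le G(\epsilon)$ and returns $\hat\alpha\in\mathbb B$ such that, on every instance,
$$\mathbb P\big(\|\hat\alpha-\alpha\|>\xi(a,\epsilon)\big)\le1/4 .$$

**Algorithm 1: BLEND**

*Input:* an estimation routine and an integer $L\ge0$. Put $\epsilon_\ell=2^{-\ell}$ and $a_0=0$. Write $g_\ell=g_{a_\ell,\epsilon_\ell}$ and $\xi_\ell=\xi(a_\ell,\epsilon_\ell)$.

For $\ell=0,\dots,L-1$:

1. Run the routine $32(L-\ell)$ times on $(a_\ell,\epsilon_\ell)$, with fresh observations each time.
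2. Let $b$ be an output within distance $2\xi_\ell$ of more than half of the outputs. If there is none, let $b$ be any output.
3. If $g_\ell\le18\,g_{b,\epsilon_{\ell+1}}$ on $\mathbb D$, set $a_{\ell+1}=b$. Otherwise set $a_{\ell+1}=a_\ell$.

Then play $x_{a_L}$ repeatedly. Stop as soon as $n$ steps have been used.

The test in Step 3 limits the damage done by a failed phase.

**Proposition 1.** Suppose $\epsilon G(\epsilon)$ is nonincreasing. Given $\epsilon\in(0,1]$, choose $L$ with $\epsilon\le\epsilon_L<2\epsilon$. Then BLEND has regret at most $12n\epsilon+384\,G(\epsilon)$.

*Proof.* Gaps are nonnegative, so we may count all phases as if they were completed. Call $a_\ell$ *good* if $\frac13g_{\alpha,\epsilon_\ell}\le g_\ell\le3g_{\alpha,\epsilon_\ell}$ on $\mathbb D$. The guess $a_0$ is good.

Say that phase $\ell$ *succeeds* if $\|b-\alpha\|\le3\xi_\ell$. This holds whenever more than half of the outputs are within $\xi_\ell$ of $\alpha$. By Hoeffding's inequality, the phase fails with conditional probability at most $e^{-4(L-\ell)}$.

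Suppose $a_\ell$ is good and phase $\ell$ succeeds. Put $g'=g_{\alpha,\epsilon_{\ell+1}}$ and $e(x)=\langle x-x_{a_\ell},b-\alpha\rangle$. Then $g_\ell\le6g'$, and Lemma 1(a) gives $|e|\le g_\ell/18\le g'/3$. We have
$$\Delta_b(x)=\Delta_\alpha(x)-e(x)+\max_{y\in\mathbb D}\{e(y)-\Delta_\alpha(y)\}.$$
The maximum has absolute value at most $\epsilon_{\ell+1}/3$. Thus $g'/3\le g_{b,\epsilon_{\ell+1}}\le5g'/3$. It follows that $b$ is accepted and $a_{\ell+1}$ is good.

Let $\ell_*$ be the first failed phase, with $\ell_*=L$ if there is none. Then $a_0,\dots,a_{\ell_*}$ are good. Step 3 always ensures $g_\ell\le18g_{\ell+1}$. Hence $\Delta_\alpha\le3\cdot18^{L-\ell_*}g_\ell$ for every $\ell\le L$, and the sum of the gaps is at most
$$3\cdot18^{L-\ell_*}\Big(n\epsilon_L+\sum_{\ell<L}32(L-\ell)G(\epsilon_\ell)\Big).$$
Since $G(\epsilon_\ell)\le2^{\ell-L}G(\epsilon_L)$, the inner sum is at most $64G(\epsilon_L)\le 64G(\epsilon)$. Finally, $\mathbb E\,18^{L-\ell_*}\le\sum_{i\ge0}(18e^{-4})^i<2$. ∎

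**Lemma 2.** If $\mathbb D$ is nondegenerate, there is an estimation routine with budget $C\Gamma_2$. If $\mathbb U$ is known, there is one with budget $C\Gamma_1$.

*Proof.* Fix $k$, and let $m$ be the dimension of the space of forms of degree $k$. The functionals $q\mapsto q(x)/\sqrt{g(x)}$, for $x\in\mathbb D$, form a compact set that spans the dual space. Choose $x_1,\dots,x_m$ whose functionals have the largest absolute determinant. Cramer's rule gives $[q]\le\sum_i|q(x_i)|/\sqrt{g(x_i)}$, so
$$\|q\|^2\le m\kappa_k\sum_{i=1}^m\frac{q(x_i)^2}{g(x_i)}. \tag{2}$$

Two returns $r,r'$ from an arm $x$ give the unbiased estimates
$$\tfrac12(r+r')\ \text{ of }\ \langle x,\theta\rangle,\qquad \tfrac12(r-r')^2-1\ \text{ of }\ x^\top\Sigma x. \tag{3}$$
Their variances are bounded in terms of $M$ alone. For $B>0$, average $\lceil B/g(x_i)\rceil$ such estimates at each $x_i$, and interpolate the averages by a form of degree $k$. By (2), the mean squared error is at most $C\kappa_k/B$. The budget used is at most $2m(B+3)$. Taking $k=1$ gives $\hat\theta$, and taking $k=2$ gives $\hat\Sigma$.

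Let $\hat P$ project onto the eigenspaces of $\hat\Sigma$ with eigenvalue below $3\lambda/2$. Take unit eigenvectors $v$ of $\Sigma$ and $\hat v$ of $\hat\Sigma$. If their eigenvalues lie on the same side of this threshold, then $\hat v^\top(\hat P-P_{\mathbb U})v=0$. Otherwise this quantity equals $\pm\hat v^\top v$, while $|\hat v^\top(\hat\Sigma-\Sigma)v|\ge\frac\lambda2|\hat v^\top v|$. Summing squares over two eigenbases gives
$$\|\hat P-P_{\mathbb U}\|_F\le(2/\lambda)\|\hat\Sigma-\Sigma\|_F .$$

Return the point of $\mathbb B$ nearest to $\hat P\hat\theta$. Its error is at most $\|\hat\theta-\theta\|+\|\hat P-P_{\mathbb U}\|$. By Markov's inequality, $B=C\kappa_2/\xi^2$ suffices, and the budget is at most $C\Gamma_2(\epsilon)$. If $\mathbb U$ is known, omit $\hat\Sigma$, use $P_{\mathbb U}\hat\theta$, and take $B=C\kappa_1/\xi^2$. ∎

*Remark 1.* The budget depends on $\lambda$ only through a factor $\lambda^{-2}$. Under exact agreement, Assumption 2 holds for all sufficiently small $\lambda$. Using any sequence $\lambda_n\downarrow0$ therefore gives regret $O(\lambda_n^{-2}\Psi_2(n))$ on each such instance, with no knowledge of its spectral gap.

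### B. Regret Analysis

The lower bounds rotate the subspace as follows. Let $P=P_{\mathbb V}$, let $E$ be symmetric with $\|E\|\le1$, and let $|\tau|\le1/4$. The matrix
$$\Sigma_\tau=\tfrac\lambda2P+\tfrac{5\lambda}2P^\perp-2\lambda\tau E \tag{4}$$
satisfies Assumption 2. Its target subspace has the dimension of $\mathbb V$ and projector
$$P+\tau(PEP^\perp+P^\perp EP)+O(\tau^2), \tag{5}$$
with an absolute constant in the remainder. To obtain (5), integrate the resolvent over the circle of radius $\lambda$ about $\lambda/2$. On this circle its Neumann series has ratio at most $2|\tau|\le1/2$.

#### 1) Compact Decision Sets

**Theorem 1.** If $\mathbb D$ is nondegenerate, then $R_n^{\rm unk}\le C\Psi_2(n)=O(n^{2/3})$. Otherwise $R_n^{\rm unk}\asymp n$.

*Proof.* The first claim follows from Proposition 1 and Lemmas 1 and 2.

For the second, suppose $x^\top Ex=0$ on $\mathbb D$, where $E$ is symmetric and $\|E\|=1$. Since $\mathbb D$ has a nonzero arm, $E$ is not a multiple of $I$. Take distinct $x,y\in\mathbb D$. Choose a unit vector $v$ that is neither an eigenvector of $E$ nor orthogonal to $x-y$. Then choose a unit $f\perp v$ with $v^\top Ef\ne0$.

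Consider the Gaussian instances with $\theta=f$ and covariance (4), where $\mathbb V=\mathbb Rv$. The law of the observations does not depend on $\tau$. By (5), $\alpha_\tau=\tau(v^\top Ef)v+O(\tau^2)$. Hence, for every arm $z$ and $\tau>0$,
$$\Delta_{\alpha_\tau}(z)+\Delta_{\alpha_{-\tau}}(z)\ge\tau\,|v^\top Ef|\,|\langle x-y,v\rangle|-O(\tau^2).$$
For a small fixed $\tau$ the right side is positive, so one of the two instances has linear regret. ∎

#### 2) Convex Decision Sets

**Theorem 2.** For every convex body $\mathbb D$,
$$R_n^{\rm kn}\asymp\Psi_1(n),\qquad R_n^{\rm unk}\asymp\Psi_2(n).$$
Both statements remain true if $\dim\mathbb U$ is fixed to a known $u\in\{2,\dots,d-1\}$.

Thus BLEND is order optimal on each convex body. The argument for $R_n^{\rm kn}$ applies unchanged to the model of [1], where $\theta_t=\theta$ for all $t$. We first isolate the testing argument.

**Lemma 3.** Fix $a,\epsilon$, a form $q$, a vector $\zeta$ and a number $A\ge1$. Suppose that instances indexed by $|\tau|\le1/4$ satisfy:

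1. $\|\alpha_\tau-a-\tau\zeta\|\le A\tau^2$;
2. at each arm $z$, the Kullback–Leibler (KL) divergence between the returns under $\tau$ and $-\tau$ is at most $A\tau^2q(z)^2$;
3. $\langle x-y,\zeta\rangle\ge w/A$ for two arms $x,y$ in the cap.

If $w\ge64A^3\epsilon$, then every strategy has, on one of these instances, regret at least
$$\frac1{128A^3}\min\Big\{n\epsilon,\ \frac{w^2}{\epsilon^2[q]^2}\Big\}.$$

*Proof.* Take $\tau=4A\epsilon/w\le1/(16A^2)$. For any arm $z$, Lemma 1(a) bounds both $\|x-z\|$ and $\|y-z\|$ by $2wg(z)/\epsilon$. Therefore
$$
\begin{aligned}
\Delta_{\alpha_\tau}(z)+\Delta_{\alpha_{-\tau}}(z)
&\ge\langle x-z,\alpha_\tau\rangle+\langle y-z,\alpha_{-\tau}\rangle\\
&\ge2\Delta_a(z)-2\epsilon+4\epsilon-4A\tau^2wg(z)/\epsilon\ \ge\ g(z).
\end{aligned}\tag{6}
$$

The divergence at $z$ is at most $g(z)/H$, where $H=1/(A\tau^2[q]^2)$. Put $B=\min\{n\epsilon,H/2\}$. Let $T$ be the first time at which $\sum_{t\le T}g(X_t)\ge B$. Then $T\le n$.

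By the chain rule, the two laws of $(X_1,r_1,\dots,r_{T-1},X_T)$ have divergence at most $B/H\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two sums of gaps up to time $T$ are nonnegative functions of this history, and by (6) they add up to at least $B$. Their expectations under the respective laws thus add up to at least $B/2$. One of them is at least $B/4$. ∎

For Gaussian instances the return has variance in $[1,2]$. The divergence between $\mathcal N(m,\sigma^2)$ and $\mathcal N(m',\sigma'^2)$ is then at most $\frac12(m-m')^2+\frac12(\sigma^2-\sigma'^2)^2$. This verifies condition 2 in every application below.

*Proof of Theorem 2.* The upper bounds follow from Proposition 1 and Lemma 2. All instances in the lower bounds are Gaussian, with $\dim\mathbb U=u$.

*Step 1: reductions.* We first show that $R_n^{\rm kn}\ge c\sqrt n$. Let $v$ be a unit vector along a diameter of $\mathbb D$. Take $\mathbb U\ni v$, $\Sigma=P_{\mathbb U}^\perp$ and $\theta=\tau v$. Apply Lemma 3 with $a=0$, $\zeta=v$, $q=\langle\cdot,v\rangle$ and $\epsilon=c/\sqrt n$, noting that $[q]^2\le1/\epsilon$.

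By Lemma 1(d), it remains to prove, for each $(a,\epsilon)$, the lower bound
$$c\min\{n\epsilon,\ \kappa_kw^2/\epsilon^2\}, \tag{7}$$
with $k=1$ for $R_n^{\rm kn}$ and $k=2$ for $R_n^{\rm unk}$. By (1), we may assume $\|a\|\le1/2$.

If $\kappa_kw^2\le C\epsilon$, then (7) is $O(\sqrt n)$ and has already been proved. By Lemma 1(b) and $w\le2$, this covers the case $\|a\|w\le K\epsilon$, for any fixed $K\ge2$. So assume $\|a\|w>K\epsilon$. The constants $A$ obtained below do not depend on $K$, and we take $K\ge64A^3$.

Put $\nu=a/\|a\|$, and let the subscript $\perp$ denote orthogonal projection onto $\nu^\perp$. Note that $\langle x_a,\nu\rangle\ge\rho$. Choose $x,y$ in the cap with $\|x-y\|=w$, and put $h=(x-y)/w$. Then $|\langle h,\nu\rangle|\le1/K$, so $\|h_\perp\|\ge1/2$.

For a unit $f\perp\nu$, choose a $u$-dimensional subspace $\mathbb V_f\subseteq f^\perp$ containing $\nu$ and $h-\langle h,f\rangle f$. Its projector $P_f$ satisfies
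$$P_fa=a,\qquad P_ff=0,\qquad P_fh=h-\langle h,f\rangle f. \tag{8}$$
Since $x$ and $y$ can be exchanged, condition 3 of Lemma 3 only requires $|\langle h,\zeta\rangle|\ge c$.

*Step 2: known subspace.* Take a unit $v$ such that $q=\langle\cdot,v\rangle$ has $[q]^2=1/\kappa_1$. If $\|v_\perp\|\le\rho/4$, then $|q(x_a)|\ge\rho/2$. This gives $\kappa_1\le4\epsilon/\rho^2$, a case covered by Step 1.

Otherwise, consider
$$\langle h,P_fv\rangle=\langle h,v\rangle-\langle h_\perp,f\rangle\langle v_\perp,f\rangle .$$
Since $\dim\nu^\perp\ge2$, the last product takes both values $\frac12(\langle h_\perp,v_\perp\rangle\pm\|h_\perp\|\|v_\perp\|)$ as $f$ varies. Hence $|\langle h,P_fv\rangle|\ge\rho/16$ for some $f$.

Take $\theta=a+\tau v$ and $\Sigma=P_f^\perp$. These instances share the subspace $\mathbb V_f$, and $\alpha_\tau=a+\tau P_fv$. Lemma 3 gives (7) for $k=1$.

*Step 3: a quadratic form that is hard to detect.* Take $q(z)=z^\top Ez$ with $E$ symmetric, $\|E\|=1$ and $[q]^2=1/\kappa_2$. We have the identity $z^\top Ez'=2q(\frac{z+z'}2)-\frac12q(z)-\frac12q(z')$. Since $\mathbb D$ is convex and $g$ is affine, it gives
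$$|z^\top Ez'|\le3[q]\sqrt{\max\{g(z),g(z')\}},\qquad z,z'\in\mathbb D. \tag{9}$$

If $\|Ex_a\|\ge\rho^2/6$, apply (9) with $z'=x_a$. The linear form $\langle\cdot,Ex_a\rangle$ then shows that $\kappa_1\ge c\kappa_2$, and (7) follows from Step 2.

Assume therefore that $\|Ex_a\|<\rho^2/6$. Define
$$\Pi z=z-\frac{\langle z,\nu\rangle}{\langle x_a,\nu\rangle}x_a\in\nu^\perp,$$
so that $\|\Pi\|\le2/\rho$. Expanding $q(\Pi z)$ gives $\|q\circ\Pi-q\|\le1/2$. Together with (9), the same expansion gives $[q\circ\Pi]\le8\rho^{-2}[q]$. The restriction $F$ of $q$ to $\nu^\perp$ thus has norm at least $\rho^2/8$.

Call a form on $\nu^\perp$ *scalar* if it is a multiple of $\|\cdot\|^2$. If $F$ has distance at least $\|F\|/3$ from the scalar forms, keep $q$. Otherwise $|F(z)|\ge\|F\|\|z\|^2/3$ on $\nu^\perp$. In that case replace $q$ by $\frac{\rho^2}4\langle\Pi z,v\rangle^2$, with any unit $v\perp\nu$. The new form is bounded pointwise by a constant times the old $|q\circ\Pi|$. Its restriction has distance $\rho^2/8$ from the scalar forms.

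In both cases we now have a form $q(z)=z^\top Ez$ with $\|E\|\le1$ and $[q]^2\le C/\kappa_2$. Its restriction $F$ has distance at least $\rho^2/24$ from the scalar forms.

*Step 4: this form changes the best arm.* By (8),
$$\langle h,P_fEf\rangle=\langle Eh,f\rangle-\langle h_\perp,f\rangle F(f).$$
Suppose the right side vanished for every unit $f\perp\nu$. Then $\langle Eh,f\rangle\|f\|^2=\langle h_\perp,f\rangle F(f)$ on $\nu^\perp$. On this space, $\langle Eh,\cdot\rangle$ would vanish on the kernel of $\langle h_\perp,\cdot\rangle$ and so be a multiple of it. This would make $F$ scalar, a contradiction.

The triples $(\nu,h,E)$ with $\|\nu\|=\|h\|=1$, $\|h_\perp\|\ge1/2$, $\|E\|\le1$ and the above distance bound form a compact set. Hence some $f$ satisfies $|\langle h,P_fEf\rangle|\ge c$, where $c$ depends only on $d$ and $\rho$.

Take $\theta=a\pm f/2$ and covariance (4) with $\mathbb V=\mathbb V_f$. By (5),
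$$\alpha_\tau=a+\tau\zeta+O(\tau^2),\qquad \zeta=P_f^\perp Ea\pm\tfrac12P_fEf .$$
For one choice of sign, $|\langle h,\zeta\rangle|\ge c/2$. The mean return does not depend on $\tau$, and the variances under $\tau$ and $-\tau$ differ by $4\lambda\tau q(z)$. Lemma 3 gives (7) for $k=2$. ∎

#### 3) The Price of an Unknown Subspace

**Theorem 3.** For every convex body,
$$R_n^{\rm unk}\le Cn^{1/5}\big(R_n^{\rm kn}\big)^{4/5}\le C'n^{1/10}R_n^{\rm kn}.$$
In each dimension $d\ge3$, a convex body with $R_n^{\rm kn}\asymp n^{1-1/p_1}$ and $R_n^{\rm unk}\asymp n^{1-1/p_2}$ exists if and only if
$$2\le p_1\le p_2\le\min\{3,\ p_1+\tfrac12\}. \tag{10}$$

In particular, if $O(\sqrt n)$ regret is possible uniformly over known subspaces, then $O(n^{3/5})$ regret is possible without the subspace. The exponent $3/5$ cannot be lowered.

*Proof.* Let $q(z)=z^\top Ez$ with $\|E\|=1$, and take a unit $v$ with $\|Ev\|=1$. By the definition of $\kappa_1$, some arm $z$ satisfies
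$$\|Ez\|\ge|\langle z,Ev\rangle|\ge\sqrt{g(z)/\kappa_1}.$$
Applying the definition again, to $\langle\cdot,Ez\rangle$, gives an arm $z'$ with $|z^\top Ez'|\ge\sqrt{g(z)g(z')}/\kappa_1$.

Inequality (9) holds for every quadratic form, so $3[q]\ge\sqrt\epsilon/\kappa_1$. Thus $\kappa_2\le9\kappa_1^2/\epsilon$. Taking the geometric mean with the bound $\kappa_2\le C$ yields
$$\Gamma_1(\epsilon)\le\Gamma_2(\epsilon)\le C\epsilon^{-1/2}\Gamma_1(\epsilon). \tag{11}$$

Put $\psi=\Psi_1(n)/n$. We may assume $\psi<1$, since regret never exceeds $2n$. The infimum defining $\Psi_1(n)$ is attained at some $\epsilon\le\psi$, so $\Gamma_1(\psi)\le n\psi$. At $\epsilon'=\psi^{4/5}$, Lemma 1(c) and (11) give
$$\Gamma_2(\epsilon')\le Cn\psi^2(\epsilon')^{-3/2}=Cn\epsilon'.$$
Hence $\Psi_2(n)\le Cn\psi^{4/5}$. Theorem 2 and $R_n^{\rm kn}\ge c\sqrt n$ give the two inequalities.

The necessity of (10) follows from (11) and Lemma 1(c),(d). Its sufficiency is Proposition 2 in Section IV. ∎

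### C. Additional Smoothness Assumption

**Assumption 3.** There is $J<\infty$ such that $w(\nu,\delta)^2\le J\delta$ for all unit $\nu$ and all $\delta>0$.

For convex bodies this is strong convexity. It is equivalent to the best arm being a Lipschitz function of the direction [18]. That is the SBAR condition of [19], which [1] imposes on the projected decision set. We use only the form stated above.

The matrix $\Sigma$ has order $d^2$ unknown entries. The next theorem shows that they need not all be estimated.

**Theorem 4.** Let $\mathbb D$ be a convex body.

(a) With a suitable routine, BLEND has regret at most $C(dn)^{2/3}$. Under Assumption 3, it has regret at most $Cd\sqrt{(1+J)n}$. Here $C$ depends only on $\rho,\lambda,M$.

(b) If $\mathbb D$ is strictly convex and $R_n^{\rm unk}=O(\sqrt n)$, then Assumption 3 holds.

The case $\Sigma=0$ is the ordinary linear bandit. On $\mathbb B$, with Gaussian noise and $n\ge d^2$, its minimax regret is at least an absolute constant times $d\sqrt n$ [8, Thm. 24.2]. So part (a) is tight in both $d$ and $n$ on the ball.

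*Proof.* (a) In this part, constants depend only on $\rho,\lambda,M$. Errors are measured in the norm $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$.

Put $S=\Sigma-\frac{3\lambda}2I$, $N=I-S^2$ and $\mu=(1-\lambda^2/4)^{1/4}$. Then $\|S\|\le1$ and $0\preceq N\preceq\mu^4I$. Since $P_{\mathbb U}=\frac12\big(I-(I-N)^{-1/2}S\big)$,
$$\alpha=\frac12\Big(\theta-\sum_{j\ge0}\chi_jN^jS\theta\Big),\qquad \chi_j=\binom{2j}j4^{-j}\le1. \tag{12}$$

For a unit vector $v$, the return variances at the two arms $\frac\rho2(v\pm e_i)$ differ by $\rho^2e_i^\top\Sigma v$. Let $0<\sigma\le1$. By (3), $Cd^2/\sigma^2$ plays suffice to estimate $Sy$ with error $\sigma\|y\|$, for any given $y$. Two successive estimates with accuracy $\sigma/3$ do the same for $Ny$. A similar number of plays of the arms $\rho e_i$ gives $\hat\theta\in\mathbb B$ with error $\sigma$.

Let $y_0$ estimate $S\hat\theta$ with error $\sigma$. Put $\sigma_j=\sigma\mu^{-j}$, and let $j_*$ be the first index with $\sigma_{j_*}>\mu^2-\mu^4$. For $j<j_*$, estimate $Ny_j$ with relative error $\sigma_j$ from fresh observations. Write the result as $y_{j+1}=Ny_j+z_j$. By induction,
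$$\|y_j\|_{L^2}\le2\mu^{2j},\qquad \|z_j\|_{L^2}\le2\sigma\mu^j .$$

Return the point of $\mathbb B$ nearest to $\frac12(\hat\theta-\sum_{j\le j_*}\chi_jy_j)$. Compared with (12), there are three sources of error.

- The errors in $\hat\theta$ and $y_0$ contribute at most $C\sigma$.
- Each $z_j$ is multiplied by a matrix of norm at most $(1-\mu^4)^{-1}$. Together they contribute at most $C\sigma$.
- Truncation contributes at most $C\mu^{4j_*}\le C\sigma$.

The number of plays is at most $Cd^2\sigma^{-2}\sum_{j\ge0}\mu^{2j}\le Cd^2/\sigma^2$.

Take $\sigma=c\,\xi(a,\epsilon)$. For small $c$ this is at most $1$, because $w\ge\rho\epsilon$. By Markov's inequality we obtain an estimation routine. The budget it uses is at most
$$Cd^2(\epsilon+\|a\|)\,w^2/\epsilon^2\le Cd^2/\epsilon^2 .$$
Under Assumption 3, $\|a\|w^2\le J\epsilon$, so the budget is at most $Cd^2(1+J)/\epsilon$. Apply Proposition 1 with $\epsilon=(d^2/n)^{1/3}$ or $\epsilon=d\sqrt{(1+J)/n}$, respectively. If this value exceeds $1$, the bound $2n$ suffices.

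(b) By Theorem 2 and Lemma 1, $\Gamma_2(\epsilon)\le A/\epsilon$ for some $A$. Fix a unit $\nu$ and write $w(\delta)=w(\nu,\delta)$. For a unit $v\perp x_\nu$, the form $q(x)=\langle x,v\rangle^2$ satisfies $q(x)\le\|x-x_\nu\|^2\le w(g(x))^2$. Hence, for $\epsilon\le1$,
$$\frac{w(\epsilon)^2}\epsilon\le\frac A{\kappa_2(\nu,\epsilon)}\le A\sup_{\delta\ge\epsilon}\frac{w(\delta)^4}\delta. \tag{13}$$

By strict convexity and compactness, $w(\delta)\to0$ as $\delta\to0$, uniformly in $\nu$. Choose $\delta_0$, independent of $\nu$, with $Aw(\delta_0)^2\le1/2$. The quantity $W=\sup_{\delta\ge\epsilon}w(\delta)^2/\delta$ is finite. Applying (13) at each scale in $[\epsilon,1]$ gives
$$W\le\max\{4,\ W/2,\ 16A/\delta_0\}.$$
So Assumption 3 holds with $J=\max\{4,16A/\delta_0\}$. ∎

## IV. Examples and Performance Evaluation

The evaluation in this section is analytical. We compute both rates on a family of bodies and then compare BLEND with exploration on a fixed list of arms.

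### A. Bodies Attaining Every Pair of Rates

Given $(p_1,p_2)$ satisfying (10), put $\gamma=p_2-2$ and $\beta=p_2-p_1$. Then $0\le\beta\le\gamma\le1$ and $\beta\le1/2$. With the convention $0^0=1$, define
$$Q_s(x)=s^\gamma x_1^2+s^\beta\sum_{i=2}^{d-1}x_i^2+x_d^2,\qquad \Phi(x)=\max_{0\le s\le1}\{Q_s(x)-s\}.$$
The convex set $\mathbb K=\{\Phi\le1\}$ satisfies $\mathbb B\subseteq\mathbb K\subseteq\sqrt2\,\mathbb B$.

**Proposition 2.** For $\mathbb D=\mathbb K/\sqrt2$, we have $R_n^{\rm kn}\asymp n^{1-1/p_1}$ and $R_n^{\rm unk}\asymp n^{1-1/p_2}$.

*Proof.* The dilation changes only constants, so we compute with $\mathbb K$. By Theorem 2 and Lemma 1(d), we must show
$$\Gamma_1(\epsilon)\asymp\epsilon^{\beta-\gamma-1},\qquad \Gamma_2(\epsilon)\asymp\epsilon^{-\gamma-1}.$$

*Lower bounds.* Take $a=e_d$, so $g(x)=\epsilon+1-x_d\le3$. The cap contains $e_d$ and $(1-\epsilon)e_d+\epsilon^{(1-\gamma)/2}e_1$, because $s^\gamma\epsilon^{1-\gamma}\le s+\epsilon$. Hence $w^2\ge\epsilon^{1-\gamma}$.

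The constraint with $s=g(x)/3$ gives $x_2^2\le Cg(x)^{1-\beta}$ on $\mathbb K$. Therefore $[x_2]^2\le C\epsilon^{-\beta}$. Since $\beta\le1/2$, we also have $[x_2^2]^2\le C$. Thus $\kappa_1\ge c\epsilon^\beta$ and $\kappa_2\ge c$, as required.

*Upper bounds.* Vectors with $\|a\|\le\epsilon$ contribute at most $C/\epsilon$ to $\Gamma_k(\epsilon)$. For the others, apply (1) with $\delta=\epsilon/\|a\|\in[\epsilon,1]$. It then suffices to show, for every unit $\nu$,
$$\kappa_1(\nu,\delta)\,\frac{w(\nu,\delta)^2}\delta\le C\delta^{\beta-\gamma},\qquad \kappa_2(\nu,\delta)\,\frac{w(\nu,\delta)^2}\delta\le C\delta^{-\gamma}. \tag{14}$$

Let $\mathbb H$ be the supporting hyperplane with outer normal $\nu$, and let $x^*\in\mathbb H\cap\mathbb K$. Then $\min_{\mathbb H}\Phi=1$. The function $Q_s(x)-s$ is continuous, convex in $x$, and concave in $s$ on a compact interval. By the minimax theorem, some $s$ satisfies $Q_s\ge1+s$ on $\mathbb H$.

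For this $s$, the point $x^*$ minimizes $Q_s$ on $\mathbb H$ and $Q_s(x^*)=1+s$. Writing $Q_s(\cdot,\cdot)$ for the associated bilinear form, we obtain
$$\Delta_\nu(x)=\frac{\langle x^*,\nu\rangle}{1+s}\big(1+s-Q_s(x,x^*)\big). \tag{15}$$
The prefactor lies in $[1/2,\sqrt2]$. For $x\in\mathbb K$, it follows that $s^\gamma\|x-x^*\|^2\le Q_s(x-x^*)\le4\Delta_\nu(x)$. So $s^\gamma w^2\le16\delta$.

Next, let $x,x'$ be points of the cap at distance $w$, with midpoint $m$. For $s'\ge\delta$, the parallelogram law gives $Q_{s'}(m)\le1+s'-\delta^\gamma w^2/4$. For $s'<\delta$, we have $Q_{s'}\le Q_\delta$. Hence $\Phi(m)\le1+\delta-\delta^\gamma w^2/4$.

On the other hand, $m$ is within $\delta$ of $\mathbb H$ and $\Phi$ is Lipschitz on bounded sets, so $\Phi(m)\ge1-C\delta$. With $\omega=\max\{s,\delta\}$, the two estimates on $w$ give
$$w^2\le C\delta\,\omega^{-\gamma}. \tag{16}$$
Since $\kappa_1,\kappa_2\le C$, this proves the second bound in (14). It also proves the first when $\beta=0$ or $s>1/2$.

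Suppose $\beta>0$ and $s\le1/2$. By symmetry assume $x_d^*\ge0$. Put $Y=Q_s(x^*)-(x_d^*)^2$. The constraint $Q_{2s}(x^*)\le1+2s$ gives $(2^\beta-1)Y\le s$. Thus $Y\le Cs$ and $x_d^*\ge1-Cs$.

The points $e_d$ and $(1-\omega)e_d+\omega^{(1-\beta)/2}e_i$, for $i<d$, lie in $\mathbb K$. By (15) and the Cauchy–Schwarz inequality, each has gap at most $C\omega$. A linear form of norm one has absolute value at least $c\,\omega^{(1-\beta)/2}$ at one of these points. Hence $\kappa_1\le C\omega^\beta$. With (16), this gives $\kappa_1w^2/\delta\le C\omega^{\beta-\gamma}\le C\delta^{\beta-\gamma}$. ∎

*Remark 2.* The choice $\beta=\gamma=1/2$ gives
$$\mathbb K=\Big\{x:\ x_d^2+\tfrac14\big(x_1^2+\dots+x_{d-1}^2\big)^2\le1\Big\},$$
with rates $\sqrt n$ and $n^{3/5}$. This separation persists under exact agreement with a single bias direction. Take $\theta=(e_2+e_d)/2$ and $\Sigma_\tau=f_\tau f_\tau^\top$, where $f_\tau=e_2\cos\tau-e_1\sin\tau$. Then $\alpha_\tau=e_d/2+\tau e_1/2+O(\tau^2)$. At $a=e_d/2$, the cap has diameter of order $\epsilon^{1/4}$ and a chord of that order along $e_1$. The form $q=x_1x_2$ has $[q]\le C$. Lemma 3 gives regret at least $c\min\{n\epsilon,\epsilon^{-3/2}\}$ for small $\epsilon$, which is $cn^{3/5}$ at $\epsilon=n^{-2/5}$.

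### B. Comparison With Fixed Exploration

The strategy of [1] draws its exploratory arms from a fixed set. The routine of Theorem 4 chooses them from earlier estimates. The next result shows the cost of estimating from a predetermined list, even when $\|\alpha\|$ is bounded away from zero.

**Proposition 3.** Let $\mathbb D=\mathbb B$. Consider a strategy that plays a predetermined list of arms and then commits to one arm. On some instance with $\|\alpha\|\ge1/2$, it has regret at least $c\min\{n,d^{3/2}\sqrt n\}$, where $c$ depends only on $\lambda$.

*Proof.* Let the list be $X_1,\dots,X_m$. Choose a coordinate $j$ with $\sum_tX_{tj}^2\le m/d$. Let $v$ have $v_j=0$ and independent uniform coordinates $\pm(d-1)^{-1/2}$ elsewhere.

Use the Gaussian instance with covariance (4), where $\mathbb V=\mathbb Re_j$ and $E=e_jv^\top+ve_j^\top$. Take $\theta=\pm e_j$ with an independent uniform sign. Diagonalizing on the span of $e_j$ and $v$ gives
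$$\alpha=\pm\cos\phi\,(e_j\cos\phi+v\sin\phi),\qquad \tan2\phi=2\tau,\quad 0\le\phi\le\pi/8 .$$
Averaged over the sign, the list costs $m\cos\phi\ge m/2$.

Flipping $v_i$ changes the law of the exploration data by a divergence of at most $C\tau^2d^{-1}\sum_tX_{tj}^2X_{ti}^2$. The average of these bounds over $i\ne j$ is at most $C\tau^2m/d^3$. Choose $\tau^2=c\min\{1,d^3/m\}$ with $c$ small. Then at least half of the bounds are at most $1/2$.

For each such $i$, Pinsker's inequality shows that coordinate $i$ of the committed arm fails to have the sign of $\alpha_i$ with probability at least $1/4$. On $\mathbb B$, we have $\Delta_\alpha(x)\ge\frac14\big\|x-\alpha/\|\alpha\|\big\|^2$. So the committed arm has expected gap at least $c\tau^2$. The average regret is at least
$$m/2+c(n-m)\min\{1,d^3/m\}\ge c'\min\{n,d^{3/2}\sqrt n\}. \qquad ∎$$

## V. Conclusion

When biases vary between individuals, the projection subspace can be learned together with the best arm from the returns alone. On convex bodies around the origin, the cost of learning linear forms determines the regret for a known subspace, and the cost of learning quadratic forms determines it for an unknown one. The two regrets differ by at most a factor of order $n^{1/10}$. On strongly convex bodies they have the same order in $n$.

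Our results assume a known noise variance, and the constants in Theorems 1–3 depend on the decision set. For nonconvex sets we have characterized learnability but not the exact rate. Removing these limitations, and implementing the general routine efficiently, remain open.
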